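\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\ea}{\mathsf{e}}
\newcommand{\no}{\mathsf{n}}
\renewcommand{\vec}[1]{\mathbf{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Pure Nash Equilibria in Singleton Resource Graph Games:\\ Undecidability and Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cost function for resource graph games is consistent if every game played on disjoint copies of it has a pure Nash equilibrium. Harks, Klimm, and Matuschke proved that, for unweighted players with arbitrary strategy sets, consistency amounts to the form $\vec f(\vec x)+\vec A\vec x$ with $\vec f$ separable and $\vec A$ symmetric. We study the same question for singleton games, also known as action graph games, where each player picks one resource from an individual set of allowed resources. We show that it has no effective answer.
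\begin{enumerate}
\item Consistency for singleton games is undecidable. This holds already for costs $\vec f(\vec x)+\vec A\vec x$ in which $\vec f$ is separable and quadratic, and the asymmetric matrix $\vec A$ has entries in $\{-1,0,1\}$ and at most two nonzero entries in each row and column.
\item For every total $\mathsf{NP}$ search problem there is a finitely described cost function, with nonlinear interactions, that is consistent for singleton games and for which computing a pure Nash equilibrium is equivalent to that problem under polynomial-time Turing reductions.
\end{enumerate}
\end{abstract}

\section{Introduction}

The designer of a multi-agent system often controls how resources interact, but not how many agents will come or which resources each of them can reach. It is then natural to ask for cost structures that guarantee a pure Nash equilibrium in every game that may arise. For several models of resource sharing, these structures have been determined completely~\cite{HK12,GMW14,HKM21}. In each case the answer is a short list of functional forms, and equilibria exist because of a potential function.

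A general framework for this question is provided by the \emph{resource graph games} of Jiang et al.~\cite{JCL17}. Each player selects an allowed subset of a set $R=\{1,\dots,m\}$ of resources. The vector $\vec x\in\Z_{\ge0}^m$ counts the users of each resource, and every user of $r$ pays $c_r(\vec x)$. Thus the cost of a resource may depend on the loads of other resources. Harks, Klimm, and Matuschke~\cite[Theorem~1]{HKM21} showed that all games on disjoint copies of $\vec c$ have pure Nash equilibria if and only if
\begin{equation}\label{eq:linear}
c_r(\vec x)=f_r(x_r)+\sum_{s\in R}a_{r,s}\,x_s
\end{equation}
for some functions $f_r$ and a \emph{symmetric} matrix $\vec A=(a_{r,s})$. (The costs of unused resources play no role.)

Their proof of necessity needs players who use up to three resources at once. It does not apply to \emph{singleton games}, where every player uses one resource. These are the action graph games of Jiang et al.~\cite{JLB11}, the model from which resource graph games originated. Two families of singleton games are relevant here.

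\begin{example}[Local effect games with linear effects]\label{ex:leg}
In a local effect game~\cite{LT03}, the cost of a resource is a sum of terms that each depend on one load. If the effects between distinct resources are linear, the costs have the form~\eqref{eq:linear}, where $\vec A$ need not be symmetric. As in~\cite{HKM21}, we allow the players to have different action sets.
\end{example}

\begin{example}[Load balancing with occupancy costs]\label{ex:occ}
An \emph{occupancy cost function} has the form
\[
c_r(\vec x)=D\,x_r+g_r\bigl(\min\{x_1,1\},\dots,\min\{x_m,1\}\bigr)
\]
with $D\in\N$ and a finite table $g_r:\{0,1\}^m\to\{0,\dots,D-1\}$. Players prefer resources with a smaller load, and ties are broken according to which resources are in use.
\end{example}

For singleton games, symmetric linear interaction is no longer necessary. The bilevel load balancing games of~\cite{HKM21}, for instance, have pure Nash equilibria although their interactions are nonlinear. One would therefore like to know the full list of cost functions that guarantee pure Nash equilibria in singleton games, and the principle that is responsible for the guarantee.

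\subsection{Our results}

We call $\vec c$ \emph{consistent} if every singleton game on disjoint copies of $\vec c$, with arbitrary action sets, has a pure Nash equilibrium. This is the notion of~\cite{HKM21}, restricted to singleton games.

\begin{enumerate}
\item Our main result, Theorem~\ref{thm:undecidable}, is that consistency is undecidable for the local effect games of Example~\ref{ex:leg}. It suffices to consider quadratic polynomials $f_r$ and matrices with entries in $\{-1,0,1\}$ and at most two nonzero entries per row and column. For arbitrary strategy sets, the same inputs are classified by testing whether $\vec A=\vec A^\top$. For singleton games, even a recursively enumerable list of checkable sufficient conditions must miss some consistent function (Corollary~\ref{cor:noproof}).

\item Theorem~\ref{thm:universal} shows that every total $\mathsf{NP}$ search problem is polynomial-time Turing equivalent to computing a pure Nash equilibrium for one fixed consistent occupancy cost function. For arbitrary strategy sets, consistency always comes from an exact potential~\cite{HKM21}. For singleton games, it may equally well rest on a fixed point theorem, on the pigeonhole principle, or on the existence of prime factorizations.
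\end{enumerate}

The difficulty in both proofs is the quantification over all action sets. A construction that simulates a computation can be taken apart: players can freeze any of its resources, connect the wrong ones, or crowd onto them in large numbers. Every such misuse must leave a game with an equilibrium. A lemma on transversal matroids reduces all these games to networks of players with two actions. For Theorem~\ref{thm:undecidable}, we then show that a connected network without equilibrium must be planar, and Euler's formula forces it to contain a halting computation.

Our constructions use exact ties, interactions of both signs, and individual action sets. We do not settle decidability when all $f_r$ are affine, when $\vec A$ is nonnegative, or when all players have the same action set.

\subsection{Related work}

Rosenthal~\cite{Ros73} proves that pure Nash equilibria exist for separable costs. Milchtaich~\cite{Mil96} treats singleton games with nondecreasing player-specific costs, and Ackermann et al.~\cite{ARV09} extend his result to matroids. Complete characterizations are known for weighted congestion games with continuous costs (Harks and Klimm~\cite{HK12}) and for cost sharing rules (Gopalakrishnan et al.~\cite{GMW14}). The closest work is that of Harks, Klimm, and Matuschke~\cite{HKM21}. Besides the characterization above and a weighted analogue, they give a sufficient condition for non-separable costs on matroids.

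Leyton-Brown and Tennenholtz~\cite{LT03} give sufficient conditions for local effect games, including symmetric linear effects. Deciding whether one given game has a pure Nash equilibrium is $\mathsf{NP}$-hard for local effect games (Dunkel and Schulz~\cite{DS08}) and for action graph games (Jiang and Leyton-Brown~\cite{JL07}). Such results do not preclude a simple characterization of consistency, as weighted congestion games show~\cite{DS08,HK12}. Fabrikant et al.~\cite{FPT04} prove that computing a pure Nash equilibrium of a congestion game is $\mathsf{PLS}$-complete. For the class $\mathsf{TFNP}$ of total $\mathsf{NP}$ search problems and its subclasses, see~\cite{MP91,Pap94}.

Several ingredients of our proofs are classical. The resources in Section~\ref{sec:leg} behave like the C-elements of asynchronous circuits~\cite{MB59}. Lemmas~\ref{lem:spins} and~\ref{lem:planar} belong to the theory of even directed cycles and Pfaffian orientations~\cite{Sey74,VY89,RST99}; we include direct proofs of the special cases that we need. The exchange argument in Lemma~\ref{lem:pinning} is the usual proof that transversal matroids are strongly base orderable. We also use the standard simulation of Turing machines by tilings~\cite{vEB97}, a curvature count as in small cancellation theory~\cite{LS77}, and the algorithmic local lemma of Moser and Tardos~\cite{MT10}. Undecidability is known for other questions about local constraints on graphs, for example in distributed computing~\cite{NS95} and for homomorphism counts from planar graphs~\cite{MR20}.

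\section{Preliminaries}

We write $[k]=\{1,\dots,k\}$. A \emph{singleton game} with cost function $\vec c:\Z_{\ge0}^m\to\R^m$ has players $i\in[n]$ with nonempty action sets $X_i\subseteq[m]$. In a strategy profile, each player $i$ picks a resource $r\in X_i$ and pays $c_r(\vec x)$, where $x_s$ is the number of players who pick $s$. The profile is a \emph{pure Nash equilibrium} if no player can pay strictly less by picking another resource.

The \emph{composition} of two cost functions is $(\vec c\oplus\vec c')(\vec x,\vec x')=(\vec c(\vec x),\vec c'(\vec x'))$. A \emph{game over $\vec c$} is a singleton game whose cost function is $\vec c\oplus\dots\oplus\vec c$, with any number of copies. The function $\vec c$ is \emph{consistent} if every game over $\vec c$ has a pure Nash equilibrium. As the input of an algorithm, a game over $\vec c$ is given by listing its resources and action sets.

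\subsection{Slots and pinnings}

Given a singleton game, we call the pairs $(r,j)$ with $r$ a resource and $j\in[n]$ its \emph{slots}. A set of slots is independent if its members can be matched to distinct players who may use the respective resources. This defines a transversal matroid of rank $n$ in which the slots of one resource are interchangeable.

Suppose that the slots have weights $w(r,j)$ that increase strictly with $j$. Then every minimum-weight basis has the form $\{(r,j):j\le x_r\}$, where $\vec x$ is the load vector of a profile. Moving one player yields another basis. Hence, in this profile,
\begin{equation}\label{eq:exchange}
w(p',x_{p'}+1)\ \ge\ w(p,x_p)\qquad\text{whenever a player on $p$ may move to $p'\neq p$.}
\end{equation}

With non-separable costs, the weights depend on the basis itself. We describe this situation abstractly. Let $M$ be a transversal matroid with a set $I$ of distinguished elements, called \emph{inputs}. For each $y\in\{0,1\}^I$ let $w_y$ be a weight function. We assume that the weight of an input does not depend on $y$, and call it the \emph{level} of the input. The vector $y$ is \emph{realizable} if some minimum-weight basis for $w_y$ contains exactly those inputs $e$ with $y_e=1$.

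A \emph{pinning} prescribes the values $y_e$ of some inputs. The other inputs are \emph{free}, and the vectors $y$ that agree with the pinning are its \emph{completions}. An element is \emph{live at $\lambda$} if its weight is less than $\lambda$ in one completion and greater than $\lambda$ in another. Let $I_\lambda$ be the set of free inputs of level $\lambda$, let $O_\lambda$ be the set of elements live at $\lambda$, and let $\Lambda=\{\lambda:I_\lambda\ne\emptyset\}$.

\begin{lemma}\label{lem:pinning}
There is a pinning with the following properties.
\begin{enumerate}
\item[(a)] $|I_\lambda|\le|O_\lambda|$ for all $\lambda\in\Lambda$.
\item[(b)] If equality holds for all $\lambda\in\Lambda$, then there are bijections $\omega_\lambda:O_\lambda\to I_\lambda$ such that a completion $y$ is realizable whenever, for all $\lambda\in\Lambda$ and $r\in O_\lambda$,
\begin{equation}\label{eq:wire}
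w_y(r)\ge\lambda\ \text{ if } y_{\omega_\lambda(r)}=1,\qquad w_y(r)\le\lambda\ \text{ if } y_{\omega_\lambda(r)}=0 .
\end{equation}
\end{enumerate}
If the least and greatest weight of an element over the completions of any pinning can be computed in polynomial time, then so can the pinning, the bijections, and a basis realizing such a $y$.
\end{lemma}

\begin{proof}
We start with all inputs free and pin them one at a time. For each level $\lambda$, we classify the elements other than the inputs of level $\lambda$. As soon as such an element is not live at $\lambda$, we declare it \emph{early} if its weight is at most $\lambda$ in all completions, and \emph{late} otherwise. A late element has weight at least $\lambda$ in all completions. These declarations are never changed. Let $F_\lambda$ consist of the early elements and the inputs of level $\lambda$ that are pinned to $1$. We apply the following rules for as long as possible.
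\begin{itemize}
\item If $e\in I_\lambda$ is spanned by $F_\lambda\cup (I_\lambda\setminus\{e\})$, pin $e$ to $0$.
\item If $e\in I_\lambda$ is not spanned by $F_\lambda\cup O_\lambda$, pin $e$ to $1$.
\end{itemize}
At the end, $I_\lambda$ is independent and spanned by $O_\lambda$ in the contraction $M/F_\lambda$. This gives~(a).

If $|I_\lambda|=|O_\lambda|$, the two sets are bases of the same flat of $M/F_\lambda$. Let $F'$ be a maximal independent subset of $F_\lambda$. Take two matchings that cover exactly the elements of $F'\cup O_\lambda$ and of $F'\cup I_\lambda$, respectively. In their symmetric difference, a path starts at each $e\in I_\lambda$. This path ends in $O_\lambda$, since otherwise it would augment the first matching and make $F'\cup O_\lambda\cup\{e\}$ independent. The paths are disjoint and define a bijection $\omega_\lambda$. Switching along some of them shows that
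\begin{equation}\label{eq:sbo}
(O_\lambda\setminus X)\cup\omega_\lambda(X)\ \text{ is a basis of that flat for every } X\subseteq O_\lambda .
\end{equation}

Let $y$ satisfy~\eqref{eq:wire}, and put $X_\lambda=\{r\in O_\lambda:y_{\omega_\lambda(r)}=1\}$ for $\lambda\in\Lambda$. We run the greedy algorithm for $w_y$. Elements whose weight equals a level $\lambda$ are processed in this order:
\begin{enumerate}
\item the early elements and, if $\lambda\in\Lambda$, those in $O_\lambda\setminus X_\lambda$;
\item the inputs pinned to $1$, in the order of pinning;
\item the free inputs with value $1$, and then those with value $0$;
\item the inputs pinned to $0$, in the reverse order of pinning;
\item all others.
\end{enumerate}
All early elements precede the second group, and no late element does. If $e$ was pinned to $1$, then all its predecessors belonged to $F_\lambda\cup O_\lambda$ at that time, so $e$ is selected. If $e$ was pinned to $0$, then the set that spanned it at that time precedes it, so $e$ is rejected. For $\lambda\in\Lambda$, condition~\eqref{eq:wire} implies that the third group is preceded by exactly $F_\lambda\cup(O_\lambda\setminus X_\lambda)$. By~\eqref{eq:sbo}, the free inputs selected are exactly $\omega_\lambda(X_\lambda)$. Thus $y$ is realizable. Apart from evaluating weights, all steps are bipartite matching computations.
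\end{proof}

\subsection{Boards}

We call $\sE,\sW$ the \emph{horizontal sides} and $\sN,\sS$ the \emph{vertical sides}. A \emph{board} is a finite set of \emph{cells}, each having some of these four sides, together with two bijections. The bijection $\ea$ maps the cells with side $\sE$ to those with side $\sW$, and $\no$ maps the cells with side $\sN$ to those with side $\sS$. The pairs $(v,\ea(v))$ and $(v,\no(v))$ are the \emph{edges} of the board. A \emph{rectangle} is a board isomorphic to a grid $[a]\times[b]$ with $\ea$ and $\no$ the unit steps.

A board is \emph{aligned} if $v$ and $\ea(v)$ always have the same vertical sides, and $v$ and $\no(v)$ always have the same horizontal sides. A \emph{corner} is a cell $o$ that has neither $\sW$ nor $\sS$. Its \emph{region} consists of all cells $\ea^i(\no^j(o))$ with $i,j\ge0$. A \emph{defect} of an aligned board is a cell $v$ with sides $\sE$ and $\sN$ such that $\ea(\no(v))\ne\no(\ea(v))$.

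\begin{lemma}\label{lem:board}
In an aligned board, distinct corners have disjoint regions. A region without defects is a connected component of the board and a rectangle.
\end{lemma}

\begin{proof}
The cells $\no^j(o)$ lack the side $\sW$. Hence we recover $i$, $j$, and $o$ from $\ea^i(\no^j(o))$ by walking west as far as possible and then south as far as possible. So all these cells are distinct. The cells of row $j$ have the same vertical sides as $\no^j(o)$. Suppose that there is no defect and that row $j$ is not the last one. By induction on $i$, the map $\no$ sends the $i$-th cell of row $j$ to the $i$-th cell of row $j+1$. These two cells have the same horizontal sides, so the rows have equal length. Thus the region is a rectangle that no edge leaves.
\end{proof}

\section{Local effect games with linear effects}\label{sec:leg}

\begin{theorem}\label{thm:undecidable}
Consider cost functions $\vec c(\vec x)=(f_1(x_1),\dots,f_m(x_m))^\top+\vec A\vec x$, where the $f_r$ are quadratic polynomials with nonnegative integer coefficients and $\vec A\in\{-1,0,1\}^{m\times m}$ has at most two nonzero entries in each row and column. It is undecidable whether such a function is consistent for singleton games. More precisely, the problem is $\Pi^0_1$-complete.
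\end{theorem}

The inconsistent functions are recursively enumerable, since one can search for a game without equilibrium. This gives membership in $\Pi^0_1$. It also yields the following consequences of the theorem, because the failure of either statement would provide a decision procedure.

\begin{corollary}\label{cor:noproof}
Among the functions of Theorem~\ref{thm:undecidable}, the consistent ones are not recursively enumerable. For the inconsistent ones, the size of a smallest game over $\vec c$ without a pure Nash equilibrium is not bounded by any computable function of $\vec c$.
\end{corollary}

We prove hardness in three steps.

\subsection{Proof of Theorem~\ref{thm:undecidable}: From games to signed networks}

\begin{definition}
A \emph{block type} has two \emph{in-ports} and two \emph{out-ports}. Each port $p$ has a color $\tau(p)$, and no in-port has the color of an out-port of the same block type. Each pair of an in-port $s$ and an out-port $r$ has a sign $\varepsilon(s,r)\in\{-1,1\}$.

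A \emph{network} over a finite set $\B$ of block types consists of a nonempty finite set of \emph{blocks}, which are copies of members of $\B$, and a color-preserving bijection from their out-ports to their in-ports.
\end{definition}

We view a network as a loopless digraph in which every block has two entering and two leaving arcs. A \emph{closed trail} is a directed closed walk that repeats no arc. Its sign is the product of the signs $\varepsilon(s,r)$ of its passages through blocks. A network is \emph{negative} if all its closed trails are negative.

An assignment of spins $\eta_s\in\{-1,1\}$ to the in-ports is \emph{stable} if the following holds for every arc $(r,t)$: at least one in-port $s$ of the block of $r$ satisfies $\eta_t=\varepsilon(s,r)\,\eta_s$. In this case we say that $s$ \emph{supports} $t$.

\begin{lemma}\label{lem:spins}
A connected network has a stable assignment if and only if it is not negative.
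\end{lemma}

\begin{proof}
In a stable assignment, we can pass from each in-port to one that supports it until an in-port repeats. This traces a positive closed trail backwards. Conversely, along a positive closed trail we can choose spins so that each in-port is supported by the previous one. The digraph is Eulerian, so every other arc can be reached from the trail. We may therefore treat the remaining in-ports one at a time, giving each the spin that makes it supported by an in-port treated earlier.
\end{proof}

Let the colors of $\B$ be $1,\dots,q$, and let $D=6q+6$. We turn every port into a resource, with costs
\begin{align*}
c_s(\vec x)&=D(x_s^2+1)+3\tau(s) &&\text{for an in-port } s,\\
c_r(\vec x)&=D(x_r^2+x_r)+3\tau(r)+\sum_{s}\varepsilon(s,r)\bigl(x_s-\tfrac12\bigr) &&\text{for an out-port } r.
\end{align*}
The sum runs over the two in-ports of the block of $r$. It is an integer, which we call the \emph{shift} of $r$. Let $\vec c_\B$ be the composition of these functions over all block types in $\B$. It has the form required in Theorem~\ref{thm:undecidable}.

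\begin{lemma}\label{lem:reduction}
The function $\vec c_\B$ is consistent if and only if there is no negative network over $\B$.
\end{lemma}

\begin{proof}
Given a connected negative network, take enough copies of $\vec c_\B$ to contain its blocks. For each arc $(r,t)$, introduce a player with action set $\{r,t\}$. This player pays $2D+3\tau(t)$ on $t$, and the same amount plus the shift of $r$ on $r$. In a pure Nash equilibrium, the shift is therefore nonnegative if $x_t=1$ and nonpositive if $x_t=0$. This says precisely that the spins $\eta_t=2x_t-1$ are stable. By Lemma~\ref{lem:spins}, the game has no pure Nash equilibrium.

Now assume that there is no negative network, and consider an arbitrary game over $\vec c_\B$.

\paragraph{Step 1: Weights.}
For a vector $y$ of in-port loads, let $u_y(p,j)$ be the cost of port $p$ when its own load is $j$ and the other in-ports have the loads $y$. For an in-port this does not depend on $y$, and we write $u(p,j)$. We first observe the following for every out-port $r$, every in-port $t$, and all $j,k\ge1$:
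\begin{equation}\label{eq:separation}
\begin{gathered}
\text{if $y_s\le k$ for both in-ports $s$ of the block of $r$, and $u_y(r,j)=u(t,k)$,}\\
\text{then $j=k=1$ and $\tau(r)=\tau(t)$.}
\end{gathered}
\end{equation}
Indeed, if $(j,k)\ne(1,1)$, then $|j^2+j-k^2-1|\ge k/2$. The colors and the shift contribute at most $3q+2k<Dk/2$, so the costs differ. If $j=k=1$, the shift lies in $\{-1,0,1\}$, so the colors must agree.

A player who moves from an in-port to an out-port of the same block changes the shift of that out-port. To account for this, call an out-port slot $(r,j)$ \emph{critical at $y$} if its block has an in-port $s$ with $y_s\ge1$, $\varepsilon(s,r)=1$, and $u_y(r,j)=u(s,y_s)$. We set $w_y=u_y-\frac12$ on critical slots and $w_y=u_y$ on all other slots.

\paragraph{Step 2: Determining the in-port loads up to one unit.}
For a box $Y$ of in-port load vectors, let $\Gamma(Y)$ be the smallest box that contains the in-port loads of all minimum-weight bases for all $w_y$ with $y\in Y$. The map $\Gamma$ is monotone. Iterating it from the box with sides $\{0,\dots,n\}$ leads to a nonempty box $Y=\Gamma(Y)$.

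Let $\{k,\dots,k+\Delta\}$ be a longest side of $Y$, belonging to the in-port $s$. We claim that $\Delta\le1$. Suppose that $\Delta\ge2$. There are $y,y'\in Y$ with minimum-weight bases $B,B'$ in which $s$ has load $k+\Delta$ and $k$, respectively. The slot $(s,k+1)$ is spanned by the set $S$ of slots in $B'$ whose $w_{y'}$-weight is at most $u(s,k+1)$. Since $S$ contains neither $(s,k+1)$ nor $(s,k+\Delta)$, it also spans $(s,k+\Delta)$. The weights $w_y$ and $w_{y'}$ differ by at most $2\Delta+\frac12$, and no element of $B$ is spanned by elements of strictly smaller $w_y$-weight. Hence
\[
D(\Delta-1)\ \le\ u(s,k+\Delta)-u(s,k+1)\ \le\ 2\Delta+\tfrac12,
\]
which contradicts $D\ge12$.

For each in-port $s$ whose side of $Y$ has two elements $k-1$ and $k$, we declare the slot $(s,k)$ an input. This identifies $Y$ with $\{0,1\}^I$.

\paragraph{Step 3: Extracting a network.}
Take the pinning of Lemma~\ref{lem:pinning}. If no input is free, its unique completion is realizable and we go to Step~4. Otherwise, call an in-port \emph{free} if one of its slots is a free input. Choose a free input $(t,k)$ with $k$ maximal, and let $\lambda=u(t,k)$. By Lemma~\ref{lem:pinning}(a), some slot is live at $\lambda$. Let $(r,j)$ be any such slot; then $r$ is an out-port.

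We claim that both in-ports of the block of $r$ have load at most $k$ in all completions. Otherwise one of them has a constant load greater than $k$. The other one, $s$, must then be free, and $u_y(r,j)$ takes two consecutive integer values. As the slot is live at the integer $\lambda$, these values are $\lambda$ and $\lambda+1$, and the slot is critical when the value is $\lambda$. The in-port that makes it critical has cost $\lambda$, hence load $k$. So this in-port is $s$, it has the larger of its two loads, and $\varepsilon(s,r)=1$. But then the other value is $\lambda-1$, a contradiction.

Since $u_y(r,j)$ changes in unit steps, it equals $\lambda$ in some completion. By~\eqref{eq:separation}, we have $j=k=1$ and $\tau(r)=\tau(t)$. In particular, all free inputs are first slots, so the argument applies to every $\lambda\in\Lambda$. The in-ports of the block of $r$ have colors different from $\tau(r)$, so~\eqref{eq:separation} also shows that $(r,1)$ is never critical. As it is live, its weight takes three values, and both in-ports of its block are free.

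Let $V$ be the set of blocks with two free in-ports. We have shown that
\[
\sum_{\lambda\in\Lambda}|O_\lambda|\ \le\ 2|V|\ \le\ \sum_{\lambda\in\Lambda}|I_\lambda| .
\]
By Lemma~\ref{lem:pinning}(a), equality holds throughout. The bijections $\omega_\lambda$ thus turn $V$ into a network. None of its components is negative, so it has a stable assignment by Lemma~\ref{lem:spins}. The completion with $y_s=(1+\eta_s)/2$ satisfies~\eqref{eq:wire} and is realizable.

\paragraph{Step 4: The equilibrium.}
Take a basis that realizes $y$, and a corresponding profile with load vector $\vec x$. Its in-port loads lie in $\Gamma(Y)=Y$, so they equal $y$. Consider a player who moves from $p$ to $p'$. Since $u_y$ is integral, \eqref{eq:exchange} implies $u_y(p',x_{p'}+1)\ge u_y(p,x_p)$. The right-hand side is the old cost. The left-hand side is the new cost, unless $p$ is an in-port and $p'$ is an out-port of the same block. In that case the new cost is $u_y(p',x_{p'}+1)-\varepsilon(p,p')$. An improvement therefore requires $\varepsilon(p,p')=1$ and $u_y(p',x_{p'}+1)=u(p,x_p)$. But then $(p',x_{p'}+1)$ is critical and its weight is less than that of $(p,x_p)$, contrary to~\eqref{eq:exchange}.
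\end{proof}

\subsection{Proof of Theorem~\ref{thm:undecidable}: Negative networks are planar}

An embedding of a digraph is \emph{alternating} if entering and leaving arcs alternate around every vertex.

\begin{lemma}\label{lem:planar}
Let $H$ be a connected loopless digraph in which all in-degrees and out-degrees are two. Its passages can be signed so that every closed trail is negative if and only if $H$ has an alternating embedding in the sphere.
\end{lemma}

\begin{proof}
Suppose that all closed trails are negative. Draw an Euler tour as a circle, and join the two visits to each vertex by a chord. If the crossing graph of the chords is bipartite, we draw one class inside the circle and the other class outside. Contracting the chords then gives an alternating embedding.

Otherwise, the crossing graph has an induced cycle of odd length $\ell$. Number the endpoints of its chords along the circle by $\Z_{2\ell}$. We claim that, for a suitable starting point, these chords are $\{2i,2i+3\}$ for $i=0,\dots,\ell-1$. This is clear for $\ell=3$, so let $\ell\ge5$. The other chords of the cycle that do not cross a given one form a path in the crossing graph, so they all lie on one side of it. The opposite side contains just one endpoint of each of its two neighbors. Hence each chord has the form $\{p,p+3\}$, and we call $p$ its start. If $p$ and $p+1$ were both starts, their chords and the chord at $p+2$ would cross pairwise. So the $\ell$ starts occupy every second point, which proves the claim.

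Let $S_p$ be the part of the tour from point $p$ to point $p+1$. Consider the following $\ell+2$ closed trails: the tour itself, the trail $S_{2\ell-2}S_{2\ell-4}\cdots S_0$, and the trails $S_{2i}S_{2i+1}S_{2i+2}$ for $i=0,\dots,\ell-1$. A passage inside $S_p$ occurs in four of them if $p$ is even and in two if $p$ is odd. The passages from $S_p$ to $S_{p+1}$ and from $S_{2i+2}$ to $S_{2i}$ occur twice each. So the product of the signs of these trails is $1$. As $\ell+2$ is odd, they cannot all be negative.

Conversely, take an alternating embedding and replace each vertex by a $4$-cycle through its ports. The result is a planar bipartite graph between in-ports and out-ports. By Kasteleyn's theorem~\cite{Kas67}, the nonzero entries of the biadjacency matrix of such a graph can be signed so that all nonzero terms of its determinant have the same sign. Index rows and columns by the $a$ arcs of $H$, and negate rows so that all diagonal entries are $-1$. The nonzero off-diagonal entries correspond to the passages, and we use them as signs. The identity permutation contributes $(-1)^a$ to the determinant. A closed trail of length $\ell$ and sign $\sigma$, viewed as a cyclic permutation, contributes $(-1)^{\ell-1}\sigma(-1)^{a-\ell}$. Hence $\sigma=-1$.
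\end{proof}

\subsection{Proof of Theorem~\ref{thm:undecidable}: From tilings to networks}

A \emph{Wang tile} $t$ is a unit square with labels $t_\sE,t_\sW,t_\sN,t_\sS$ on its sides. Let $T$ be a finite set of tiles and $\#$ a special label that no tile has on two opposite sides. A \emph{framed tiling} is a tiling of a finite rectangle by translates of tiles in which adjacent labels match and $\#$ appears exactly on the boundary. The halting problem many-one reduces to the existence of a framed tiling by the standard construction, see~\cite{vEB97}. The bottom row lays out the initial configuration on an empty tape of any length, each further row performs one step, and the top row fits only on a halting configuration. Together with Lemma~\ref{lem:reduction}, the next lemma therefore completes the proof of Theorem~\ref{thm:undecidable}.

\begin{lemma}\label{lem:tiling}
From $T$ one can compute a finite set $\B$ of block types such that there is a negative network over $\B$ if and only if $T$ has a framed tiling.
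\end{lemma}

\begin{proof}
There is a block type for every tuple $(t,\ell,i,j,\sigma)\in T\times[12]\times\Z_4\times\Z_4\times\Z_2$ and every choice of the four signs. Its ports are the four sides of $t$. If $i+j+\sigma$ is even, the horizontal sides are out-ports and the vertical sides are in-ports. Otherwise the roles are reversed.

A side is a \emph{seam} if it has the label $\#$ and is either vertical, or $\sW$ with $\ell=1$, or $\sE$ with $\ell=12$. A seam on side $\delta$ has the color $(\delta,t,\ell,i,j)$. Let $t^{\mathrm v}$ and $t^{\mathrm h}$ be the sets of vertical and horizontal sides of $t$ with label $\#$. The sides that are not seams have the colors
\begin{align*}
\sE&:\ (\mathrm{hor},t_\sE,t^{\mathrm v},\ell',i,j,\sigma), &
\sW&:\ (\mathrm{hor},t_\sW,t^{\mathrm v},\ell,i-1,j,\sigma),\\
\sN&:\ (\mathrm{ver},t_\sN,t^{\mathrm h},\ell,i,j,\sigma), &
\sS&:\ (\mathrm{ver},t_\sS,t^{\mathrm h},\ell,i,j-1,\sigma),
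\end{align*}
where $\ell'=\ell+1$ if $t_\sE=\#$, and $\ell'=\ell$ otherwise. An arc joins an out-port to an in-port of the same color. So, ignoring directions, there are three kinds of arcs:
\begin{itemize}
\item arcs from a side $\sE$ to a side $\sW$, which increase $i$ by one and preserve $j$;
\item arcs from a side $\sN$ to a side $\sS$, which increase $j$ by one and preserve $i$;
\item arcs between two seams on the same side, which change $\sigma$ and preserve $i$ and $j$.
\end{itemize}

Suppose that $T$ has a framed tiling. Place twelve copies of it side by side, and number them by $\ell$. Take two such sheets, numbered by $\sigma$, and glue them along their boundaries to form a sphere. Let $(i,j)$ be the position of a tile in its sheet modulo $4$. The dual graph of this tiled sphere is a network with an alternating embedding. By Lemma~\ref{lem:planar}, its signs can be chosen to make it negative.

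Now suppose that there is a negative network but no framed tiling. We may assume that the network is connected, and fix an alternating embedding by Lemma~\ref{lem:planar}. The blocks, with their sides not labeled $\#$, form an aligned board.

Let $z$ be the number of blocks with seams at $\sW$ and $\sS$. From such a block, walk east until a seam at $\sE$ is met. All blocks on this path have a seam at $\sS$. The index $\ell$ rises from $1$ to $12$, increasing exactly on arcs with label $\#$. So the path contains twelve corners of the board. These $z$ paths are disjoint. A region without defects would be a framed tiling, so by Lemma~\ref{lem:board} the board has at least $12z$ defects. The same paths match the blocks with seams at $\sW,\sS$ bijectively to those with seams at $\sE,\sS$. Walking north matches both kinds to the corresponding kinds with a seam at $\sN$. Hence exactly $4z$ blocks have two seams.

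Horizontal and vertical sides alternate around each block. So horizontal and vertical arcs alternate along each face, and all faces have even length. In a face of length two, the horizontal arc must preserve $i$ and the vertical arc must preserve $j$. Such a face thus occupies the angle between two seams at each of its two blocks. The number $d$ of these faces is therefore at most $2z$.

Let $v$ be a defect with coordinates $(i,j)$, and consider the face in the angle between its sides $\sE$ and $\sN$. These sides are not seams, so the face does not have length two. Suppose that it has length four. Its fourth block $v'$ is joined to $\ea(v)$ by a vertical arc and to $\no(v)$ by a horizontal arc. So $v'$ has coordinates $(i+1,j+1)$, which forces $v'=\no(\ea(v))$ and $v'=\ea(\no(v))$. This is impossible at a defect. Thus the faces of length at least six contain at least $12z$ angles.

For a connected $4$-regular graph on the sphere, Euler's formula gives $\sum_F(|F|-4)=-8$, where $|F|$ is the length of the face $F$. We arrive at the contradiction
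\[
12z\ \le\sum_{|F|\ge6}|F|\ \le\ 3\sum_{|F|\ge6}(|F|-4)\ =\ 3(2d-8)\ \le\ 12z-24. \qedhere
\]
\end{proof}

\section{Complexity of computing equilibria for consistent costs}\label{sec:universal}

A \emph{total $\mathsf{NP}$ search problem} is given by a polynomial-time decidable relation between instances $u\in\{0,1\}^*$ and solutions of polynomially bounded length, such that every instance has a solution. For a consistent occupancy cost function $\vec c$, finding a pure Nash equilibrium of a game over $\vec c$ is such a problem. We show that, up to polynomial-time equivalence, every total $\mathsf{NP}$ search problem arises in this way.

\begin{theorem}\label{thm:universal}
For every total $\mathsf{NP}$ search problem $Q$ there is an occupancy cost function $\vec c$ with the following properties, where all computations take polynomial time.
\begin{enumerate}
\item From an instance of $Q$ one can compute a game over $\vec c$, and from any pure Nash equilibrium of this game a solution of the instance.
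\item From any game over $\vec c$ one can compute a list of instances of $Q$, and from any solutions of these instances a pure Nash equilibrium of the game. In particular, $\vec c$ is consistent.
\end{enumerate}
\end{theorem}

For example, there is a consistent function for which computing a pure Nash equilibrium is equivalent to factoring integers, and one for which it is $\mathsf{PPAD}$-hard. The games over the latter admit no polynomial-time computable potential that decreases with every improving move, unless $\mathsf{PPAD}\subseteq\mathsf{PLS}$.

\subsection{Proof of Theorem~\ref{thm:universal}: From search problems to boards}

A \emph{constraint system} consists of a finite alphabet $\Sigma$ and finitely many \emph{cell types}. Each type $t$ has a nonempty set of sides and a set $P_t$ of allowed assignments of symbols to these sides. In a board over the system, every cell has a type and the sides of that type. A labeling of the edges by symbols is \emph{valid} if it is allowed at every cell.

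\begin{lemma}\label{lem:system}
There is a constraint system with the following properties, where all computations take polynomial time.
\begin{enumerate}
\item[(a)] From an instance of $Q$ one can compute a rectangle, and from any valid labeling of it a solution of the instance.
\item[(b)] From any board one can compute a list of instances of $Q$, and from any solutions of them a valid labeling of the board.
\end{enumerate}
\end{lemma}

\begin{proof}
A cell type consists of a letter, which is $0$, $1$, or blank, and a set of sides with at least one horizontal and one vertical side. There are \emph{test symbols} and \emph{computation symbols}. An allowed assignment uses only one kind, and hence so does a valid labeling of a connected board.

\paragraph{Test symbols.}
A test symbol consists of a set of sides and three bits, called the own bit, the forwarded bit, and the parity bit. A cell chooses a bit, and it writes this bit as the own bit on its sides $\sE$ and $\sN$, together with its set of sides. Its forwarded bit on $\sE$ is the own bit on its side $\sS$, and its forwarded bit on $\sN$ is the own bit on its side $\sW$. A missing bit is read as $0$. The cell has an \emph{alarm} in each of the following cases:
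\begin{itemize}
\item the set written on its side $\sW$ disagrees with its own vertical sides;
\item the set written on its side $\sS$ disagrees with its own horizontal sides;
\item it has both $\sW$ and $\sS$, and their forwarded bits differ.
\end{itemize}
Unless it has an alarm, the sum of its parity bits must be odd if it is a corner, and even otherwise.

In a rectangle no alarm is possible and there is exactly one corner. As every parity bit is counted twice, there is no valid test labeling.

Every other connected board has a valid test labeling that is easy to find. If there is no corner, we set all parity bits to $0$. Otherwise, by Lemma~\ref{lem:board}, the board is not aligned or has a defect $v$. In the first case some cell has an alarm. In the second case we let only $v$ choose the bit $1$, which causes an alarm at $\no(\ea(v))$. We then choose the parity bits along a spanning tree rooted at the cell with the alarm, so as to satisfy all other cells.

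\paragraph{Computation symbols.}
Take a nondeterministic Turing machine with one tape that is infinite to the right. It reads its input $u$ up to the first blank, ignores the initial content further right, guesses a solution, and checks it. Within a polynomial number $p(|u|)$ of steps, it gets stuck if the guess is wrong and enters an endless loop otherwise.

We use the standard tiles for this machine. The bottom row writes its letters on its sides $\sN$, and the corner adds the initial state. Each middle row performs one step: the cell with the state applies a transition and passes the new state, marked with its direction, to a horizontal neighbor, and all other tape symbols are copied. A state that is passed beyond the eastern boundary disappears. The top row allows all computation symbols. The valid computation labelings of a rectangle thus describe the runs that do not get stuck before leaving it.

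For~(a), take a square with side length $|u|+p(|u|)+3$ whose bottom row is $u$ followed by blanks. A valid labeling describes a run with a correct guess. For~(b), give a test labeling to every component that is not a rectangle. For every rectangle, list the longest binary prefix of its bottom row. A solution of this instance gives an endless run, and hence a valid labeling.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}: From symbols to bits}

A symbol will be transmitted by $K$ players, each carrying one bit. Nothing forces these players to connect the same two cells. The next lemma shows that this does no harm if the receiver rejects only the codewords of other symbols.

We use the following special case of~\cite[Theorem~1.4]{MT10}. Consider events determined by independent uniform variables with domains of constant size. Suppose that each event depends on a constant number of variables, shares variables with fewer than $d$ other events for a constant $d\ge2$, and has probability at most $1/(6d)$. Then an assignment that avoids all events can be found in deterministic polynomial time.

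\begin{lemma}\label{lem:code}
There are $K\in\N$ and disjoint sets $C_\sigma\subseteq\{0,1\}^K$, $\sigma\in\Sigma$, with the following property. Given bijections $\varphi_1,\dots,\varphi_K:U'\to U$ between finite sets, one can compute a bijection $\varphi:U'\to U$. Given in addition any $\sigma:U\to\Sigma$, one can compute words $\alpha^u\in C_{\sigma(u)}$, $u\in U$, such that for every $v\in U'$ the word
\[
\bigl(\alpha^{\varphi_1(v)}_1,\dots,\alpha^{\varphi_K(v)}_K\bigr)
\]
received by $v$ lies in no $C_{\sigma'}$ with $\sigma'\ne\sigma(\varphi(v))$. Both computations take polynomial time.
\end{lemma}

\begin{proof}
Give the symbols distinct binary names of a common length $\mu$, all beginning with $0$. Put $\nu=(\mu+3\ell)^2$ and $K=\binom{\nu}{2}$, with $\ell$ so large that $2^\ell\ge6K^2$. Identify the $K$ positions with the edges of the complete graph on $[\nu]$. Let $C_\sigma$ consist of the words $(\xi_i+\xi_j\bmod2)_{\{i,j\}}$, where $\xi\in\{0,1\}^\nu$ begins with the name of $\sigma$. These sets are disjoint. Distinct codewords differ on a cut, hence in at least $\nu-1$ positions. Every codeword has an even sum on each triangle.

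For $v\in U'$, call $\varphi_j(v)$ the \emph{origin} of position $j$. We say that $v$ is \emph{clean} if all but at most $\nu-2$ positions have the same origin $u$, and we then set $\varphi(v)=u$. Over all $v$, each $u$ is the origin of exactly $K$ positions, and $2(K-\nu+2)>K$. So $\varphi$ is injective on the clean elements, and we extend it to a bijection. By the distance bound, a clean element satisfies the claim for every choice of the words.

Let $v$ not be clean. We greedily select triangles, each with an apex that lies outside $[\mu]$ and outside all earlier triangles, such that the two edges at the apex have different origins. Suppose that we get fewer than $\ell$ triangles. Let $Z$ consist of their vertices and $[\mu]$. At each vertex outside $Z$, all edges have the same origin. As these vertices are pairwise adjacent, all edges not contained in $Z$ have one common origin. Since $\binom{|Z|}{2}\le\nu-2$, this would make $v$ clean. So we obtain $\ell$ triangles.

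Choose the vectors $\xi^u$ that define the words $\alpha^u$ independently and uniformly, subject to their prescribed first $\mu$ bits. The sum of the word received by $v$ on a selected triangle contains exactly once a random bit that belongs to the apex. This bit does not occur in the sums of earlier triangles. So the event that all $\ell$ sums are even has probability $2^{-\ell}$. It depends on at most $K$ vectors $\xi^u$, each of which affects at most $K$ such events. By the local lemma with $d=K^2$, we can avoid all these events. Then every element that is not clean receives a word that is not a codeword.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}: The cost function}

The function $\vec c$ is the composition of one \emph{gadget} for each cell type $t$. The \emph{channels} of the gadget are the pairs $p=(\delta,j)$ of a side $\delta$ of $t$ and an index $j\in[K]$. We write $\bar\delta$ for the side opposite to $\delta$, and $\bar p=(\bar\delta,j)$. Let $h\ge2$ be a sufficiently large constant. The resources of the gadget are again called in-ports and out-ports:
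\begin{itemize}
\item for each channel $p$, a \emph{data} in-port and out-port, and a \emph{request} in-port and out-port;
\item for each $i\in[h]$, a \emph{state} in-port and out-port, and a \emph{relay} in-port and out-port.
\end{itemize}
The \emph{value} of an in-port is $1$ if it is used and $0$ otherwise. We denote the values of the data, request, state, and relay in-ports by $a_p$, $b_p$, $z_i$, and $z'_i$. We write $a_\delta=(a_{(\delta,j)})_{j\in[K]}$, and likewise for other vectors indexed by channels.

The color of a port depends only on its kind and its index. Data out-port $p$ has the color of data in-port $\bar p$, and request out-port $p$ has the color of request in-port $\bar p$. State out-port $i$ has the color of relay in-port $i$, and relay out-port $i$ has the color of state in-port $i$. There are no other coincidences.

For sides $\delta,\delta'$, let $\theta(\delta,\delta')=1$ if $(\delta,\delta')$ is one of $(\sW,\sN)$, $(\sS,\sE)$, $(\sW,\sW)$, $(\sN,\sN)$, and let $\theta(\delta,\delta')=0$ otherwise. A gadget has the following \emph{modes}. Each mode specifies an \emph{intended bit} $\alpha_p$ for every channel and a condition under which the gadget is \emph{content}.
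\begin{itemize}
\item There is a \emph{working mode} for every vector $\alpha$ of intended bits. The gadget is content if $b=\alpha$ and there is $(\sigma_\delta)_\delta\in P_t$ with the following two properties. For its sides $\delta\in\{\sE,\sN\}$ we have $\alpha_\delta\in C_{\sigma_\delta}$. For its sides $\delta\in\{\sW,\sS\}$, the word $a_\delta$ lies in no $C_\sigma$ with $\sigma\ne\sigma_\delta$.
\item There is a \emph{waiting mode} $(p,\beta)$ for every channel $p=(\delta,j)$ and every bit $\beta$. The intended bits are $\alpha_{(\delta',j')}=\beta+\theta(\delta,\delta')\bmod2$. The gadget is content if $a_p=\beta$.
\end{itemize}
The mode is determined by the \emph{state} $z\in\{0,1\}^h$ through a fixed surjection. We also fix a directed Hamiltonian cycle of the cube $\{0,1\}^h$, and let $i(z)$ be the coordinate in which $z$ differs from its successor.

An out-port \emph{demands} a bit in the cases listed below, and it demands nothing otherwise. Each out-port also has a \emph{guard}, which is an in-port of the same gadget.
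\begin{center}
\begin{tabular}{lll}
out-port & demand & guard\\ \hline
data $p$ & $\alpha_p$, if $b_p=\alpha_p$ & request $p$\\
request $p$ & $1-\beta$, if the mode is $(p,\beta)$ and $a_p=\beta$ & data $p$\\
state $i$ & $1-z_i$, if the gadget is not content and $i=i(z)$ & state $i$\\
relay $i$ & $z'_i$ & relay $i$
\end{tabular}
\end{center}
Every in-port guards exactly one out-port. Once the value of its guard is fixed, an out-port can demand at most one of the two bits. No demand of an out-port depends on an in-port of the same color.

Let the colors be $1,\dots,q$ and put $D=3q+2$. We define the occupancy cost function
\[
c_r(\vec x)=D\,x_r+3\tau(r)+\gamma_r ,
\]
where $\gamma_r=1$ if $r$ demands $1$, $\gamma_r=-1$ if $r$ demands $0$, and $\gamma_r=0$ if $r$ demands nothing or is an in-port.

\subsection{Proof of Theorem~\ref{thm:universal}: Statement 1}

Take the rectangle of Lemma~\ref{lem:system}(a) and one gadget for each of its cells. We \emph{wire} an out-port to an in-port of the same color by introducing a player with these two actions. In each gadget, we wire state out-port $i$ to relay in-port $i$, and relay out-port $i$ to state in-port $i$. We wire the data and request out-ports $p=(\delta,j)$ to the corresponding in-ports $\bar p$ of the neighbor on side $\delta$. In a pure Nash equilibrium, every demand is met by the value of the in-port to which it is wired. Fix such an equilibrium.

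Every gadget is content. Otherwise, for $i=i(z)$, we would have $z'_i=1-z_i$ and $z_i=z'_i$.

Next, we show that no gadget is waiting. Suppose that $v$ is in mode $(p,\beta)$ with $p=(\delta,j)$, and let $u$ be its neighbor on side $\delta$. We say that $v$ waits for $u$. At $v$ we have $a_p=\beta$, so at $u$ we have $b_{\bar p}=1-\beta$. If the intended bit $\alpha_{\bar p}$ of $u$ were $1-\beta$, then $u$ would demand this bit, contrary to $a_p=\beta$. So $\alpha_{\bar p}=\beta\ne b_{\bar p}$. Since $u$ is content, it is in a waiting mode $((\delta',j'),\beta')$, and
\[
\beta\equiv\beta'+\theta(\delta',\bar\delta)\pmod 2 .
\]
Continuing in this way, we find a cycle of cells each of which waits for the next. Traverse it backwards and add the congruences. The values $\theta(\text{side of entry},\text{side of exit})$ then have an even sum.

For a cycle of two cells, however, this sum is $\theta(\sE,\sE)+\theta(\sW,\sW)=1$ or $\theta(\sN,\sN)+\theta(\sS,\sS)=1$. A longer cycle is a simple closed polygon. For it, the sum counts the turns from heading east to heading north and those from heading north to heading east. The direction of travel makes exactly one full revolution along a simple closed polygon, so these two numbers differ by one. The sum is again odd, a contradiction.

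So all gadgets are working and content. They have $b=\alpha$, so every intended bit is demanded and arrives at the neighbor. Choose for each cell $v$ a tuple $\sigma^v$ that shows it to be content. The word received by $\ea(v)$ on its side $\sW$ lies in $C_{\sigma^v_\sE}$, which forces $\sigma^{\ea(v)}_\sW=\sigma^v_\sE$. The same holds for vertical edges. The tuples therefore form a valid labeling, and Lemma~\ref{lem:system}(a) gives a solution. \qed

\subsection{Proof of Theorem~\ref{thm:universal}: Statement 2}

Consider any game over $\vec c$. We apply Lemma~\ref{lem:pinning} with the first slots of the in-ports as inputs and with the weights $w_y(r,j)=Dj+3\tau(r)+\gamma_r(y)$. Gadgets have constant size, so this takes polynomial time. We identify each in-port with its first slot.

A basis that realizes some $y$ yields a pure Nash equilibrium. Indeed, by~\eqref{eq:exchange}, a move from $r$ to $r'$ can be improving only if it changes $\gamma_{r'}$. Then $r$ is an in-port with load $1$, and $\tau(r')\ne\tau(r)$. In this case~\eqref{eq:exchange} gives $x_{r'}\ge1$ or $\tau(r')>\tau(r)$, so the move is not improving for any value of $\gamma_{r'}$.

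A slot that is live at the level $D+3\tau$ is the first slot of an out-port of color $\tau$ that can demand both bits. Its guard must be free. So the number of live slots is at most the number of free in-ports, and equality holds in Lemma~\ref{lem:pinning}(a). Call an out-port \emph{active} if its guard is free. We obtain a color-preserving bijection $\omega$ from the active out-ports to the free in-ports. By Lemma~\ref{lem:pinning}(b), it suffices to find a completion in which the demand of every active out-port $r$, if there is one, equals the value of $\omega(r)$.

\paragraph{Step 1: Gadgets with a pinned state.}
To \emph{retire} a gadget means to choose its state permanently. Suppose that a gadget has a pinned state in-port. The states that agree with the pinning form a nonempty proper subset of the cube, so the Hamiltonian cycle leaves this subset. We retire the gadget in a state $z$ of the subset for which state in-port $i(z)$ is pinned. Then none of its active state out-ports ever demands anything.

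\paragraph{Step 2: Gadgets that can wait.}
Initially, the pinned data and request in-ports are called \emph{fixed}. We apply the following rules for as long as possible.
\begin{itemize}
\item If a gadget is not retired and its data in-port $p$ is fixed to $\beta$, retire it in a state with mode $(p,\beta)$. It is then content.
\item Let $r$ be an active data or request out-port such that $\omega(r)$ is not fixed. If the guard of $r$ is fixed or its gadget is retired, then $r$ can demand at most one of the two bits. Fix $\omega(r)$ to that bit, or to $0$ if there is none.
\end{itemize}

\paragraph{Step 3: The remaining gadgets.}
Let $V$ be the set of gadgets that are not retired. No data in-port in $V$ is fixed. So each of them equals $\omega(r)$ for a data out-port $r$ in $V$ whose guard is not fixed. Every gadget has equally many data in-ports and data out-ports, so all data out-ports in $V$ occur in this way. Consequently, no request in-port in $V$ is fixed. By the same count, $\omega$ maps the request out-ports in $V$ onto the request in-ports in $V$. By the second rule, all data and request in-ports outside $V$ are fixed.

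For each $j\in[K]$, the inverse of $\omega$ on the data in-ports $(\sW,j)$ is a bijection from the gadgets in $V$ with side $\sW$ to those with side $\sE$. Lemma~\ref{lem:code} combines these $K$ bijections into one, which we take as $\ea^{-1}$. In the same way we obtain $\no^{-1}$. This makes $V$ a board. We output the list of instances that Lemma~\ref{lem:system}(b) associates with it.

Solutions of these instances give a valid labeling. For its symbols, Lemma~\ref{lem:code} provides words $\alpha_\sE$ and $\alpha_\sN$ for the gadgets in $V$ that have these sides. We set all other intended bits to $0$. We put each gadget of $V$ into a state with working mode $\alpha$ and set $b=\alpha$. Each data in-port $\omega(r)$ in $V$ gets the bit intended for $r$. By Lemma~\ref{lem:code}, all gadgets in $V$ are content. Finally, each free relay in-port guards an active relay out-port $r$, and we give it the value of the state in-port $\omega(r)$.

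All demands of active out-ports are now met. For data and request out-ports outside $V$, this was arranged in Step~2. The data out-ports in $V$ demand their intended bits, and the request out-ports in $V$ demand nothing. No active state out-port demands anything, since every gadget is content or was retired in Step~1. The demands of the relay out-ports are met by the last choice above. \qed

\end{document}
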